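\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{prot}{Protocol}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Perr}{P_{\mathrm{err}}}

\begin{document}

\title{Capacity of Quantum Private Information Retrieval When All Servers Later Collude: The Cost of Bounded Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-theoretic private information retrieval relies on at least one server that never discloses what it has seen. We show that with quantum downloads no such server is needed. All $n\ge2$ servers may be malicious and may pool their quantum states once the protocol ends. We assume that, while it runs, they form two non-communicating groups, unknown to the user, that share at most $E$ ebits. We consider multi-round protocols with classical upload, statistical user secrecy, no server secrecy, and no entanglement among honest servers. For $f$ files of $L$ bits and $E=eL$, we prove that the capacity is $1/\min\{f,1+e\}$. Thus each ebit of the adversary costs the user one downloaded qubit. The capacity is $1$ for $e=0$, whereas the classical capacity is $1/f$. We also construct a protocol for a single malicious server whose quantum memory is limited to $E$ qubits at one moment. For a fixed secrecy error, its total communication is $L+E$ times a polylogarithm of $f$ and $E$.
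\end{abstract}

\section{Introduction}

\subsection{Private information retrieval and collusion}

A user who wants one of $f$ files can hide the choice by downloading all of them. Chor, Goldreich, Kushilevitz, and Sudan \cite{CGKS} introduced private information retrieval (PIR) and showed that this is optimal for one server, but not for $n\ge2$ servers holding copies of the files. The capacity, which is the best ratio of file length to download, is known when any $t<n$ servers collude \cite{SJ}. For one-bit files, two servers now suffice for communication $2^{O((\log\log f)^2)}$ \cite{BPP}. These protocols need the condition $t<n$ to hold forever. The logs of the servers together contain the whole transcript, so the one-server bound applies if the logs are ever combined.

Song and Hayashi \cite{SH} studied quantum PIR (QPIR) with classical queries, quantum answers, and unlimited entanglement among the servers. In their model, collusion means that $t$ servers pool their queries. They proved that the one-round capacity with server secrecy is $\min\{1,2(n-t)/n\}$ for $t<n$, an expression that vanishes at $t=n$. They left open the models with deviating servers, with many rounds, and without shared entanglement. We take up these three models together and find that the case $t=n$ becomes possible.

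The known obstacle is the attack of Nayak \cite{Nay} and of Baumeler and Broadbent \cite{BB}. A single server that runs the protocol on a superposition of databases forces linear communication. Sublinear one-server protocols exist if the server is honest \cite{LG,KLLR}. Aharonov et al.\ \cite{ABC} extended their secrecy to a server whose database is classical and whose deviations are undetectable. They asked for a model of fully malicious servers in which the attack is excluded, and suggested using a second server to keep the database classical. The protocol of \cite{GLM} can detect a cheating server, but only after the index has leaked. Hayashi and Ito \cite{HI} considered two unentangled servers that deviate undetectably and communicate after a blind decryption protocol. There the decrypted message stays secret, but the index does not.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
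\caption{Capacities with $n$ servers and $f$ files of $L$ bits}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Collusion & Classical & Quantum\\
\hline
$t<n$ servers (one round, with server secrecy) & $(n-t)/n$ \cite{WS} & $\min\{1,2(n-t)/n\}$ \cite{SH}\\
\hline
All servers afterwards, no entanglement$^*$ & $1/f$ & $1$ [This paper]\\
\hline
All servers afterwards, $eL$ ebits$^*$ & $1/f$ & $1/\min\{f,1+e\}$ [This paper]\\
\hline
\multicolumn{3}{l}{\footnotesize $^*$ Malicious servers, many rounds, statistical user secrecy, no server secrecy.}
\end{tabular}
\end{table}

\subsection{Contribution}

We let every server be malicious, and we require the index to be hidden from the joint final state of all servers. The restriction is that during the protocol the servers fall into two groups that do not communicate and share at most $E$ ebits. The user does not know the groups. Shared randomness, local quantum memory, and computation are unlimited.

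For multi-round protocols with classical upload and statistical user secrecy, in which honest servers are unentangled, we prove that the optimal download for a fixed number of long files is
\[
(1+o(1))\min\{fL,\ L+E\}
\]
qubits (Theorem~\ref{th:cap} and Table~\ref{tab}). Entanglement, which raises the capacity in \cite{SH}, is here a resource of the adversary. If $E=o(L)$, secrecy against the later collusion of all servers costs nothing in rate. Downloading all files is optimal only when the entanglement reaches the size of the $f-1$ unwanted files.

Our second result needs only one server (Theorem~\ref{th:one}). It holds in the bounded-quantum-storage model \cite{DFSS}: the server is malicious, but at one moment it can keep only $E$ qubits besides unlimited classical data. For a small fixed secrecy error, the optimal total communication is $\min\{fL,L+E\}$ up to polylogarithmic factors. The linear lower bound of \cite{Nay,BB} therefore depends on the server having a quantum memory nearly as large as the database. This supplies a malicious model of the kind asked for in \cite{ABC}. We know of no earlier protocol that downloads less than the database and hides the index from the pooled states of servers that are all malicious.

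\subsection{Outline of protocol construction}

As in \cite{KLLR}, one server answers, one after another, the queries of a classical PIR scheme with many virtual servers. The scheme tolerates the leakage of some queries, so it is enough to make the server forget most of them. We enforce this by random tests, in the spirit of \cite{IPS}. The tests use superposed queries as in \cite{GLM} and deletion by a Hadamard-basis measurement as in \cite{BI}. The difficulty is that no party can be trusted to say what the correct answers are. We proceed in three steps.
\begin{enumerate}
\item A \emph{coherence check}, which involves only the answering server, shows that it can remember a query only if its answer is not a fixed function of the query (Lemma~\ref{lem:coh}). Any fixed function will do.
\item A \emph{value test} compares an answer with a hint obtained in advance from another server. Entangled servers can pass this test with answers that are not fixed, for example by sharing a superposition of $2^E$ databases.
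\item The user therefore downloads a linear \emph{digest} of slightly more than $E$ bits from the answering server, and checks the hints against it. We prove that the accepted hints are then fixed functions of their points, whatever the servers do (Lemma~\ref{lem:dig}).
\end{enumerate}
The algebraic form of the check in the third step comes from the linear commitments of \cite{IKO}. Its analysis under bounded entanglement is what gives the exact coefficient of $E$. In the one-server protocol, the hints come from quantum states sent before the memory bound applies.

\subsection{Organization of paper}

Section~\ref{sec:qi} collects standard facts, and Section~\ref{sec:model} states the model and the results. Section~\ref{sec:pre} develops the tools common to both protocols. Sections~\ref{sec:prot} and~\ref{sec:one} give the protocols, Section~\ref{sec:conv} proves the converse, and Section~\ref{sec:concl} lists open problems. Three lemmas are proved in the appendices.

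\subsubsection*{Terms and notations}
Logarithms are binary, $h_2$ is the binary entropy, and $[N]=\{1,\dots,N\}$. Vectors over a field of characteristic two are also read as bit strings. We write $\langle u,v\rangle$ for the inner product of bit strings modulo $2$, and $u^\top v$ for the product over the field.

\section{Fundamentals of Quantum Information Theory}\label{sec:qi}

All Hilbert spaces are finite dimensional; see \cite{Wat} for background. The \emph{distance} of two states is $\frac12\|\rho-\sigma\|_1$. For bit strings, let $\sX(s)\ket u=\ket{u+s}$ and $\sZ(z)\ket u=(-1)^{\langle z,u\rangle}\ket u$. The Hadamard-basis vector with label $z$ is an eigenvector of $\sX(s)$ with eigenvalue $(-1)^{\langle z,s\rangle}$. We use three facts.

\begin{itemize}
\item[(F1)] If two pure states on $AB$ have marginals on $A$ at distance at most $\varepsilon$, then a unitary on $B$ brings one within distance $\sqrt{2\varepsilon}$ of the other. This follows from Uhlmann's theorem and the Fuchs--van de Graaf inequalities.
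\item[(F2)] If $B$ consists of $E$ qubits, then $\rho_{AB}\le4^E\rho_A\otimes(I/2^E)$. Indeed, $\rho_A\otimes(I/2^E)$ is the average of the $4^E$ conjugates of $\rho_{AB}$ by Pauli operators on $B$.
\item[(F3)] If $B$ is in the state $\rho_m$ when $M=m$, and $\rho_m\le2^D\sigma$ for one state $\sigma$ and all $m$, then $I(M;B)\le D$. Indeed, $I(M;B)$ is at most the average relative entropy of $\rho_M$ to $\sigma$, and the logarithm is operator monotone.
\end{itemize}

\section{QPIR Model and Main Results}\label{sec:model}

\subsection{Formal definition of a QPIR protocol}

Each of $n$ servers holds $m=(m_1,\dots,m_f)$, where $f\ge2$ and $m_k\in\{0,1\}^L$. The user holds an index $k\in[f]$ and initially shares nothing with the servers. Honest servers may share randomness, but they share no entanglement and do not communicate with each other.

A protocol is a finite sequence of messages over private channels. The user sends bits and the servers send qubits. The earlier messages of the user determine who speaks next and the length of that message. In the end the user outputs a string or aborts. The \emph{download} $D$ and the \emph{upload} $U$ are the worst-case total numbers of qubits received and bits sent by the user. The \emph{rate} is $L/D$. A one-server protocol also specifies one moment, called the \emph{pause}.

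\subsection{Security measures}

The error probability $\Perr$ is the maximum over $m$ and $k$ of the probability that the user fails to output $m_k$ when all parties are honest.

\begin{defi}\label{def:adv}
Let $E\ge0$ be an integer. An \emph{$E$-bounded adversary} controls all servers and applies arbitrary quantum operations, subject to the following condition.
\begin{itemize}
\item[(a)] For $n\ge2$, it divides the servers into two nonempty groups, each acting as one party. The groups share a classical random variable $\lambda$ and a pure state of Schmidt rank at most $2^E$ that may depend on $\lambda$. They do not communicate until the protocol ends.
\item[(b)] For $n=1$, at the pause it converts its memory into a classical string $\lambda$ of any length and a register of $E$ qubits. Everything else is lost. There is no memory bound at other times.
\end{itemize}
Its \emph{view} is the joint state of all its systems at the end of the protocol.
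\end{defi}

In case (a) we may take each group's share of the initial state to consist of $E$ qubits, since the groups can add ancillas later. The \emph{user secrecy} $S_E$ is the supremum, over $E$-bounded adversaries and indices $k,k'$, of the distance between the views for $k$ and for $k'$. Executions in which the user aborts are included. We do not impose server secrecy.

\subsection{QPIR capacity}

Fix $n$, $f$, and $e\ge0$. The capacity $C(e)$ is the supremum of $\liminf L/D$ over sequences of protocols with
\[
L\to\infty,\qquad \Perr\to0,\qquad S_{\lfloor eL\rfloor}\to0 .
\]

\subsection{Main results}

\begin{theo}\label{th:cap}
For all $n\ge2$, $f\ge2$, and $e\ge0$,
\[
C(e)=\frac1{\min\{f,\,1+e\}} .
\]
\end{theo}

The theorem follows from two bounds for finite lengths.

\begin{prop}\label{pr:ach}
For $n,f\ge2$ and $\eta,\varepsilon\in(0,1)$ there is a constant $c_0=c_0(n,f,\eta,\varepsilon)$ with the following property. For all $L$ and $E$ there is a protocol with at most $c_0$ messages, $\Perr=0$, $S_E\le\varepsilon$, and
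\[
D\le(1+\eta)L+E+c_0,\qquad U\le3n(fL+E)+c_0 .
\]
\end{prop}

\begin{prop}\label{pr:conv}
Suppose that a protocol has $\Perr\le\varepsilon$ and $S_E\le\varepsilon$, where $\varepsilon':=\varepsilon+\sqrt{2\varepsilon}\le1/2$. Put $c_\varepsilon=1-\varepsilon'-h_2(\varepsilon')$. Then
\[
D\ge c_\varepsilon\min\{fL,L+E\}\quad\text{if }n\ge2,
\qquad
D\ge\tfrac12c_\varepsilon\min\{fL,L+E\}\quad\text{if }n=1 .
\]
\end{prop}

Proposition~\ref{pr:conv} gives the upper bound on $C(e)$. For the lower bound, apply Proposition~\ref{pr:ach} with $\eta$ and $\varepsilon$ tending to zero so slowly that $c_0/L\to0$. This achieves $1/(1+e)$, and downloading all files achieves $1/f$.

The next theorem counts both directions of communication and allows any number of files.

\begin{theo}\label{th:one}
Let $n\in\{1,2\}$ and $\varepsilon\in(0,1/2]$. For all $f$, $L$, and $E$ there is a protocol with $\Perr=0$, $S_E\le\varepsilon$, and
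\[
D+U=O(L\Lambda+\bar E\Lambda^3),\qquad\text{where }\ \bar E=E+\log(1/\varepsilon),\quad\Lambda=\log(2f\bar E).
\]
The implied constant is absolute. For $n=1$, neither honest party stores any qubit over the pause.
\end{theo}

\begin{remark}
An honest server is a group that shares no entanglement with the others. Hence the condition $S_0\le\varepsilon$ already implies the usual secrecy against any $n-1$ malicious servers that communicate freely.
\end{remark}

\section{Preliminaries for Protocol Construction}\label{sec:pre}

\subsection{Classical queries}\label{sec:cl}

We use polynomial interpolation PIR \cite{CGKS} with packed sharing \cite{FY}. Let $N,\ell,w$ be positive integers and put $\tau=2w+1$. Let $\F$ be a field of size $2^\nu\ge N+\ell$, with distinct elements $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_\ell$. Pad each file and cut it into $\ell$ blocks $m_{k,j}\in\cA:=\F^r$, where $r=\lceil L/(\ell\nu)\rceil$.

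Put $\cQ=\F^\mu$. We fix points $x_{k,j}\in\cQ$ and a polynomial map $P:\cQ\to\cA$ of total degree at most $g$ that depends linearly on $m$ and satisfies $P(x_{k,j})=m_{k,j}$. Two choices are used.
\begin{itemize}
\item \emph{Linear encoding}: $\mu=f\ell$, $g=1$, and the $x_{k,j}$ are the unit vectors.
\item \emph{Multilinear encoding}: $\mu=g=\lceil\log(f\ell)\rceil$, the $x_{k,j}$ are distinct points of $\{0,1\}^\mu$, and $P$ is multilinear and vanishes on the other points of $\{0,1\}^\mu$.
\end{itemize}
The user draws a uniformly random polynomial curve $\varphi:\F\to\cQ$ of degree less than $\ell+\tau$ with $\varphi(\beta_j)=x_{k,j}$ for all $j$, and sets $q_i=\varphi(\alpha_i)$. Interpolation gives two properties.
\begin{itemize}
\item[(Q1)] For every $k$, any $\tau$ of the queries $q_1,\dots,q_N$ are independent and uniform on $\cQ$.
\item[(Q2)] Any $g(\ell+\tau)$ of the values $P(q_i)$ determine $P\circ\varphi$, and hence $m_k$.
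\end{itemize}

\subsection{Sessions and the coherence check}\label{sec:sess}

A \emph{table} is any function $a:\cQ\to\cA$. Let
\[
\ket{\chi_a}=|\cQ|^{-1/2}\sum_{q\in\cQ}\ket q_Q\ket{a(q)}_Y .
\]
A \emph{session} consists of three messages.
\begin{enumerate}
\item The server prepares $|\cQ|^{-1/2}\sum_u\ket u_Q\ket u_{Q'}$ and sends $Q$.
\item The user sends a shift $s\in\cQ$.
\item The server applies $\ket u_{Q'}\mapsto\ket u_{Q'}\ket{P(u+s)}_Y$ and measures $Q'$ in the Hadamard basis. It sends $Y$ and the outcome $z$.
\end{enumerate}
The user runs a session in one of two ways. In a \emph{session with query $q$}, the user measures $Q$ on receipt, obtains $u$, sends $s=u+q$, and finally measures $Y$. With an honest server the result is $P(q)$. In a \emph{superposed session}, the user sends a uniform $s$ and finally applies $\sX(s)\sZ(z)$ to $Q$. With an honest server the result is $\ket{\chi_P}$.

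A malicious server with memory $\cH$ produces $Q$ by an isometry $V$. On receiving $s$, it produces $z$ and $Y$ by operators $V_{s,z}$ with $\sum_zV_{s,z}^\dagger V_{s,z}=I$. Define
\begin{equation}\label{eq:T}
T_q=\sum_{s,z}(-1)^{\langle z,q+s\rangle}\ket{s,z}\otimes V_{s,z}\,\bra{q+s}_Q\,V\ :\ \cH\to Y\otimes\cH' .
\end{equation}
Here $\cH'$ consists of the new memory and a record $\ket{s,z}$ that is never touched again and is not part of the view. Each $T_q$ is an isometry, because $\sum_s\ket{q+s}\bra{q+s}=I$. A session with query $q$ applies $T_q$, since the signs disappear when the record is traced out. The substitution $q=u+s$ shows that a superposed session applies $|\cQ|^{-1/2}\sum_q\ket q_Q\otimes T_q$.

The \emph{coherence check} on registers $QY$ has two parts.
\begin{itemize}
\item \emph{Measurement.} The user draws $\Delta\in\cQ$ uniformly. If $\Delta=0$, the check passes. Otherwise the user measures which pair $\{q,q+\Delta\}$ contains the value of $Q$, and then measures $QY$ in the Hadamard basis with outcome $(z_1,z_2)$.
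\item \emph{Challenge.} The user sends the pair, and the server returns $b=P(q)+P(q+\Delta)$. The check passes if $\langle z_1,\Delta\rangle+\langle z_2,b\rangle=0$.
\end{itemize}
In effect the user measures $\sX(\Delta)\otimes\sX(b)$ and accepts the eigenvalue $1$. An honest server always passes on $\ket{\chi_P}$.

Now fix a table $a$, a strategy of the server, and a state of its memory. We define three probabilities:
\begin{itemize}
\item $e_q$ is the probability that a session with query $q$ returns a value other than $a(q)$;
\item $p_{\rm coh}$ is the probability that the coherence check fails after a superposed session;
\item $p_{\rm flag}$ is the probability that, after a superposed session, the measurement $\{\ket{\chi_a}\bra{\chi_a},\,I-\ket{\chi_a}\bra{\chi_a}\}$ on $QY$ gives its second outcome. We call this outcome a \emph{flag}.
\end{itemize}

\begin{lemm}\label{lem:coh}
Let $\bar e$ be the mean of $e_q$ over uniform $q$. Then $p_{\rm flag}\le8p_{\rm coh}+9\bar e$.
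\end{lemm}

The proof is in Appendix~\ref{app:coh}.

\subsection{Fundamental lemmas for user secrecy}\label{sec:fund}

Both protocols have the following form. A \emph{preparation} that does not depend on $k$ leaves the user with a classical record $\omega$. The record fixes the types of $N$ rounds. Independently, each round is a \emph{test} with probability $\delta$ and a \emph{retrieval round} otherwise. If round $i$ is a retrieval round, it is a session with query $q_i$. Tests do not use $k$, the queries $q_i$, or the outcomes of retrieval rounds. The user aborts as soon as a test fails. To guarantee enough answers we add a \emph{cap}: if more than $2\delta N$ tests are drawn, all rounds are made retrieval rounds.

Fix an adversary, and choose tables $a_1,\dots,a_N$ as functions of $\omega$ and $\lambda$. They serve only the analysis, and the user need not know them. The \emph{reference experiment} is obtained from the protocol by two changes. The cap is removed, with each party's strategy extended arbitrarily to messages that could not occur before. Each retrieval round $i$ is replaced by a superposed session followed by the flag measurement for $a_i$. This experiment does not involve $k$.

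\begin{lemm}\label{lem:sec}
Let $p$ be the probability of more than $w$ flags in the reference experiment. Then the views in the protocol for any two indices are at distance at most
\[
3\sqrt{Np}+2\exp(-\delta N/3).
\]
\end{lemm}

The proof, in Appendix~\ref{app:sec}, combines a decomposition by error patterns as in \cite{BF} with a bounded independence argument as in \cite{Zha}. To bound $p$ we use the following observation.

\begin{lemm}\label{lem:stop}
Consider a process in which each round gives a flag, an abort, or neither, and which stops at an abort. Suppose that $\Pr[\text{abort}\mid\text{past}]\ge\gamma\Pr[\text{flag}\mid\text{past}]$ in every round. Then more than $w$ flags occur with probability at most $(1+\gamma)^{-w}$.
\end{lemm}

\begin{IEEEproof}
Start from any history and sum the hypothesis over the later rounds. The next event is an abort with at least $\gamma$ times the probability that it is a flag. Hence one more flag occurs with probability at most $1/(1+\gamma)$. Apply this at the start and after each flag.
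\end{IEEEproof}

\section{Construction of QPIR Protocol with All Servers Colluding}\label{sec:prot}

This section proves Proposition~\ref{pr:ach}.

\subsection{Construction of protocol}

We use the linear encoding with
\[
\delta=1/\lceil8n/\eta\rceil,\qquad N=\tau/\delta,\qquad \ell=N-3\tau,\qquad d=\lceil E/\nu\rceil+2n .
\]
The integers $w$ and $\nu$ are chosen at the end of the analysis. Regard $m$ as a vector in $\F^M$, where $M=\max\{f\ell r,d\}$, and write $P(q)=C_qm$ with public matrices $C_q\in\F^{r\times M}$.

We need a random $\F$-linear map $h:\F^d\to\F^M$ with the following property.
\begin{itemize}
\item[(H)] The images of any $2n$ or fewer linearly independent vectors are independent and uniform.
\end{itemize}
To obtain it, identify $\F^M$ with the extension of $\F$ of degree $M$, and $\F^d$ with a subspace of it. Put $h(\kappa)=\sum_{j=0}^{2n-1}h_j\kappa^{|\F|^j}$ with independent uniform coefficients $h_j$. Property (H) holds because the Moore matrix of linearly independent elements has full rank \cite[Lemma~3.51]{LN}.

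\begin{prot}\label{prot:cap}
The user has the index $k$.
\begin{enumerate}
\item \textbf{[Types]} For each $i\in[N]$ the user draws a type $c_i$. It is $0$ with probability $1-\delta$, and each of $1,\dots,n$ with probability $\delta/n$. If more than $2\tau$ types are nonzero, all are set to $0$. Let $I_c=\{i:c_i=c\}$. The user also draws, uniformly and independently, $\hat q_i\in\cQ$ and $\theta_i\in\F^r$ for $i\in[N]$, and $\kappa_c\in\F^d$ for $2\le c\le n$.

\item \textbf{[Digest and hints]} The user draws $h$ and sends it to server $1$. That server returns the \emph{digest} $y\in\F^d$ defined by $y^\top\kappa=h(\kappa)^\top m$ for all $\kappa$. At the same time each server $c\ge2$ receives the list $(\hat q_i)_{i\in I_c}$ and the vector
\[
W_c=h(\kappa_c)+\sum_{i\in I_c}C_{\hat q_i}^\top\theta_i .
\]
It returns the \emph{hints} $\hat a_i=P(\hat q_i)$ for $i\in I_c$, together with $\zeta_c=W_c^\top m$. The user records these replies classically, and aborts unless
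\begin{equation}\label{eq:mac}
\zeta_c=y^\top\kappa_c+\sum_{i\in I_c}\theta_i^\top\hat a_i
\end{equation}
for every $c\ge2$. This ends the preparation.

\item \textbf{[Rounds]} The user draws $q_1,\dots,q_N$ as in Section~\ref{sec:cl}. For $i=1,\dots,N$ in order, the user runs one of the following with server $1$, and aborts if a test fails.
\begin{itemize}
\item $c_i=0$ (retrieval round): a session with query $q_i$.
\item $c_i=1$ (coherence test): a superposed session followed by the coherence check.
\item $c_i\ge2$ (value test): a session with query $\hat q_i$, which passes if the result is $\hat a_i$.
\end{itemize}

\item \textbf{[Recovery]} The user interpolates $P\circ\varphi$ from the retrieval rounds and outputs its values at $\beta_1,\dots,\beta_\ell$.
\end{enumerate}
\end{prot}

\subsection{Analysis of Protocol~\ref{prot:cap}}

\subsubsection{Costs and rate}
The digest has $d\nu\le E+(2n+1)\nu$ bits. Each of the other $n-1$ servers sends at most $(2\tau r+1)\nu$ bits. The sessions take $N(2\mu+r)\nu$ qubits, and the replies to challenges take at most $2\tau r\nu$ bits. Since $r\nu\le L/\ell+\nu$,
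\[
D\le E+\frac{1+2n\delta}{1-3\delta}\,L+c_0\le E+(1+\eta)L+c_0
\]
for a constant $c_0$ that depends only on $n,f,\delta,w,\nu$. The upload consists of fewer than $3n$ vectors of $\F^M$ and of messages whose lengths do not depend on $L$ or $E$. Enlarging $c_0$ gives the stated bounds on $U$ and on the number of messages.

\subsubsection{Error probability}
Honest servers satisfy \eqref{eq:mac} and pass all tests. There are at least $N-2\tau=\ell+\tau$ retrieval rounds, so (Q2) gives $\Perr=0$.

\subsubsection{User secrecy}
Fix an $E$-bounded adversary. Let $G_1$ be the group of server $1$ and $G_2$ the other group. The protocol treats servers $2,\dots,n$ alike, so we may assume $2\in G_2$. We bound the probability $p$ of Lemma~\ref{lem:sec} in four steps.

\noindent\textbf{Step 1: Conditioning.}
We condition on $\lambda$, on the sets $I_c$ for $c\ge3$ together with their $\hat q_i$ and $\theta_i$, and on $\kappa_c$ for $c\in G_1\setminus\{1\}$. The bounds below hold for all values of these data. Call a round \emph{open} if it lies in none of the sets $I_c$ with $c\ge3$. The types of the open rounds are independent elements of $\{0,1,2\}$, and each of the values $1$ and $2$ has probability at least $\delta/n$. The messages received by $G_1$ in the preparation are now a function of $h$ alone. Let $\mathbf y$ be the replies of $G_1$, which include $y$, and let $\boldsymbol\kappa=(\kappa_c)_{c\in G_2}$.

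\noindent\textbf{Step 2: Choice of the tables.}
The following lemma is the only place where the bound on entanglement is used. It is proved in Appendix~\ref{app:dig}.

\begin{lemm}\label{lem:dig}
For every open round $i$ there is a table $a_i$, determined by $(h,\mathbf y,\boldsymbol\kappa,\theta_i)$, such that
\[
\Pr\bigl[\,c_i=2,\ \text{\eqref{eq:mac} holds for }c=2,\ \hat a_i\ne a_i(\hat q_i)\,\bigr]\le\sqrt{2/|\F|}.
\]
\end{lemm}

We use these tables in the reference experiment. Rounds that are not open are tests and need no table.

\noindent\textbf{Step 3: Removal of $G_2$.}
Modify the reference experiment as follows. The user ignores the checks \eqref{eq:mac} and the results of tests of types $3,\dots,n$. In a test of type $2$, the user compares the result with $a_i(\hat q_i)$ in place of $\hat a_i$. Let $p'$ be the probability of more than $w$ flags in the modified experiment.

Suppose that none of the events in Lemma~\ref{lem:dig} occurs. Then the two experiments are identical until the original one aborts, and after that the original one raises no flag. Therefore
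\[
p\le N\sqrt{2/|\F|}+p' .
\]

The modified experiment never uses the replies of $G_2$, so we may trace out $G_2$. Condition further on $h$, $\mathbf y$, $\boldsymbol\kappa$, and all $\theta_i$. The tables and the state of $G_1$ are now fixed, and they do not depend on the types $c_i$ or the points $\hat q_i$ of the open rounds. We may thus draw $c_i$ and $\hat q_i$ at the start of round $i$.

Apply Lemma~\ref{lem:coh} to the state of $G_1$ conditioned on the past. A test of type $2$ fails with probability $\bar e$. Hence an open round ends in an abort with probability at least
\[
\frac\delta n\,(p_{\rm coh}+\bar e)\ge\frac{\delta}{9n}\,p_{\rm flag},
\]
while it raises a flag with probability at most $p_{\rm flag}$. The other rounds do neither. Lemma~\ref{lem:stop} gives $p'\le(1+\delta/(9n))^{-w}$.

\noindent\textbf{Step 4: Parameters.}
By Lemma~\ref{lem:sec},
\[
S_E\le3\Bigl(N^2\sqrt{2/|\F|}+N\bigl(1+\tfrac{\delta}{9n}\bigr)^{-w}\Bigr)^{1/2}+2\exp(-\tau/3).
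\]
Since $N=(2w+1)/\delta$, this is at most $\varepsilon$ if we choose first $w$ and then $\nu$ large enough. Neither choice depends on $L$ or $E$. This proves Proposition~\ref{pr:ach}.

\section{Construction of QPIR Protocol with One Server}\label{sec:one}

This section proves Theorem~\ref{th:one}. A single server cannot be asked for hints in the clear, because it would remember their points. The user obtains the hints by measuring copies of $\ket{\chi_P}$. A third kind of test verifies that the points so obtained are unpredictable.

\subsection{Construction of protocol}

We use the multilinear encoding with
\[
\delta=1/4,\qquad\ell=\tau,\qquad N=4\mu\tau,\qquad\nu=\lceil\log(N+\ell)\rceil .
\]

\begin{prot}\label{prot:one}
The user has the index $k$.
\begin{enumerate}
\item \textbf{[Types]} Independently, each round is a retrieval round with probability $3/4$. It is a coherence test, a value test, or an \emph{audit} with probability $1/12$ each. The cap is applied.
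\item \textbf{[Hints]} The server sends registers $R_1,\dots,R_N$, each in the state $\ket{\chi_P}$. If round $i$ is a value test, the user measures $R_i$ in the computational basis and obtains $(\hat q_i,\hat a_i)$. If it is an audit, the user performs the measurement part of the coherence check on $R_i$. Otherwise $R_i$ is discarded.
\item \textbf{[Pause]} The preparation ends and the memory bound applies.
\item \textbf{[Rounds and recovery]} These are as in Protocol~\ref{prot:cap}. An audit consists only of the challenge part of the coherence check for $R_i$. At the start of each round, the user says whether it is an audit.
\end{enumerate}
For $n=2$, server $2$ sends $R_1,\dots,R_N$, server $1$ runs the rounds, and there is no pause.
\end{prot}

\subsection{Analysis of Protocol~\ref{prot:one}}

\subsubsection{Error probability}
An honest server passes all tests. There are at least $N/2=g(\ell+\tau)$ retrieval rounds, so $\Perr=0$ by (Q2).

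\subsubsection{User secrecy}
The user sends nothing in the preparation, so the measurements on $R=R_1\cdots R_N$ can be postponed. Condition on $\lambda$. The party that runs the rounds starts from a register $B$ of $E$ qubits, in a joint state $\rho_{RB}$ with $R$. For $n=1$ this is the register kept at the pause. For $n=2$ it is the share of server $1$. In that case the memory of server $2$ belongs to the view and is covered by Lemma~\ref{lem:sec}, but it has no effect on $p$.

Let $\sigma_i$ be the state of $R_i$, computed from the marginal $\rho_R$, given the types of the earlier rounds and the measurement records for $R_1,\dots,R_{i-1}$. Let $\pi_i(q,a)$ be its distribution in the computational basis. Define $a_i(q)$ as a value $a$ that maximizes $\pi_i(q,a)$. These tables are functions of $\omega$ and $\lambda$.

With the tables so defined, $p$ is the expectation of a fixed positive operator in the state $\rho_{RB}$. Let $p'$ be the same probability for the initial state $\rho_R\otimes(I/2^E)$. By (F2),
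\[
p\le4^Ep' .
\]
Such a replacement is standard for adversaries of bounded dimension; see, e.g., \cite{BK}.

In the experiment defining $p'$, draw the type and measure $R_i$ at the start of round $i$. Given the past, $R_i$ is in the state $\sigma_i$ and is uncorrelated with the memory of the server. Write $\pi=\pi_i$, and let $\pi(q)$ be its marginal. Let $p_{\rm val}$ and $p_{\rm aud}$ be the conditional failure probabilities of a value test and of an audit.

Every $a\ne a_i(q)$ has $\pi(a\mid q)\le1/2$. An answer other than $a_i(q)$ therefore misses the hint with probability at least $1/2$, and
\begin{equation}\label{eq:val}
p_{\rm val}\ge\tfrac12\sum_q\pi(q)e_q .
\end{equation}

For the audit, let $\Delta\ne0$ and let $\Pi$ project onto a pair $\{q,q+\Delta\}$. For every reply $b$, the Cauchy--Schwarz inequality gives
\[
\Tr\bigl[\Pi\sigma_i\Pi\,(\sX(\Delta)\otimes\sX(b))\bigr]\le2\sqrt{\pi(q)\pi(q+\Delta)} .
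\]
Summing over the pairs, the audit fails with probability at least $\frac12-\frac12\sum_q\sqrt{\pi(q)\pi(q+\Delta)}$. This bound also holds for $\Delta=0$. Put $F=\sum_q\sqrt{\pi(q)/|\cQ|}\le1$. Averaging over $\Delta$ gives $p_{\rm aud}\ge(1-F^2)/2$, and hence
\begin{equation}\label{eq:aud}
\sum_q\bigl(\sqrt{\pi(q)}-|\cQ|^{-1/2}\bigr)^2=2(1-F)\le4p_{\rm aud}.
\end{equation}

We have $|\cQ|^{-1}\le2\pi(q)+2(\sqrt{\pi(q)}-|\cQ|^{-1/2})^2$ and $0\le e_q\le1$. Thus \eqref{eq:val} and \eqref{eq:aud} imply $\bar e\le4p_{\rm val}+8p_{\rm aud}$. By Lemma~\ref{lem:coh},
\[
p_{\rm flag}\le72\,(p_{\rm coh}+p_{\rm val}+p_{\rm aud})=864\Pr[\text{abort}\mid\text{past}] .
\]
Lemmas~\ref{lem:stop} and~\ref{lem:sec} now give
\begin{equation}\label{eq:S2}
S_E\le3\bigl(N\,4^E(865/864)^{-w}\bigr)^{1/2}+2\exp(-N/12).
\end{equation}

\subsubsection{Costs}
Take $w=\lceil K(\bar E+\log\Lambda)\rceil$ for a large absolute constant $K$. Since $N\le8\tau^2\Lambda$, the right side of \eqref{eq:S2} is then at most $\varepsilon$. Each register $R_i$ and each round costs $O((\mu+r)\nu)$, and $r\nu\le L/\tau+\nu$. The total is $O(\mu L+\mu^2\tau\nu)$. Finally, $\mu=O(\Lambda)$ and
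\[
\tau\nu=O\bigl((\bar E+\log\Lambda)\log(\bar E\Lambda)\bigr)=O(\bar E\Lambda).
\]
This proves Theorem~\ref{th:one}.

\section{Converse Bounds}\label{sec:conv}

We prove Proposition~\ref{pr:conv}, and we may assume $c_\varepsilon>0$. The attack is that of \cite{Nay,BB}, applied to only $E$ bits of the database. We place these bits outside the requested file so that the two costs add.

Purify the operations of the user, keeping copies of all messages sent. Let $B$ be the final system of this purified user. The purification does not change any view.

\noindent\textbf{Step 1: The user learns at most $D$ bits.}
A bound of this kind for multi-round QPIR appears in \cite{SH0}; we give a direct argument. Fix $k=1$ and the randomness $\lambda$ of the honest servers, and let the servers keep the messages they receive. Let $\mathbf t$ be the full sequence of messages of the user.

For fixed $m$ and $\mathbf t$, the operations of the servers are fixed and may be performed first. They produce a state $\sigma_{m,\mathbf t}$ of the downloaded qubits, padded to length $D$. The user reads these qubits in order and acts on them by operators $K_{\mathbf t}$ that do not depend on $m$ and satisfy $\sum_{\mathbf t}K_{\mathbf t}^\dagger K_{\mathbf t}=I$. The state of $B$ is
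\[
\sum_{\mathbf t}K_{\mathbf t}\sigma_{m,\mathbf t}K_{\mathbf t}^\dagger\le\sum_{\mathbf t}K_{\mathbf t}K_{\mathbf t}^\dagger ,
\]
and the right side has trace $2^D$. By (F3), for random files $M_1,\dots,M_f$,
\begin{equation}\label{eq:hol}
I(M_1,\dots,M_f;B\mid\lambda)\le D .
\end{equation}
If $M_1$ is uniform, Fano's inequality gives $I(M_1;B\mid\lambda)\ge c_\varepsilon L$. In particular, $D\ge c_\varepsilon L$.

\noindent\textbf{Step 2: The case $n\ge2$.}
Let $E'=\min\{E,(f-1)L\}$, and choose $E'$ bit positions in the files $2,\dots,f$. Let $L_k$ of them lie in file $k$. Let $m(m_1,x)$ be the database with first file $m_1$, with $x\in\{0,1\}^{E'}$ in the chosen positions, and with zeros elsewhere.

Fix $\lambda$ and $m_1$. The two groups share $2^{-E'/2}\sum_x\ket x\ket x$. Controlled on its copy of $x$, each group runs purified honest servers on $m(m_1,x)$ and keeps everything that is not sent. This adversary is $E$-bounded. The final state $\ket{\Psi_k}$ of its view and $B$ is pure. By (F1), there is a unitary on $B$, depending on $(\lambda,m_1,k)$, that brings $\ket{\Psi_1}$ within distance $\sqrt{2\varepsilon}$ of $\ket{\Psi_k}$.

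Now let $\lambda$ have its honest distribution, let $M_1$ be uniform, and measure $x$. This gives an honest execution on independent files $M_1,\dots,M_f$, where $M_k$ is uniform on $2^{L_k}$ values for $k\ge2$. Take $B$ from the execution with index $1$. Knowing $\lambda$ and $M_1$, one can apply the unitary above and read the output of the user. The result equals $M_k$ except with probability $\varepsilon'$. Fano's inequality gives
\[
I(M_k;B\mid\lambda,M_1)\ge(1-\varepsilon')L_k-h_2(\varepsilon')\ge c_\varepsilon L_k
\]
whenever $L_k\ge1$, and the bound $c_\varepsilon L_k$ is trivial when $L_k=0$. By \eqref{eq:hol}, the chain rule, and the independence of the files,
\[
D\ge I(M_1;B\mid\lambda)+\sum_{k\ge2}I(M_k;B\mid\lambda,M_1)\ge c_\varepsilon(L+E')=c_\varepsilon\min\{fL,L+E\}.
\]

\noindent\textbf{Step 3: The case $n=1$.}
If $D>E$, then Step 1 gives $2D\ge c_\varepsilon(L+E)$. Suppose that $D\le E$, and let the single server run the attack of Step 2 with $E'=(f-1)L$.

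Fix the messages that the server receives before the pause. Its operations then prepare a fixed pure state of its memory and at most $D$ outgoing qubits. Whatever the user does to those qubits, the memory lies in a subspace of dimension at most $2^D$ that is determined by the messages. The server stores the messages classically, compresses this subspace into $E$ qubits, and decompresses after the pause. The global state is unchanged, provided we count the environment's copy of the messages as part of $B$, which already holds a copy. The attack is thus $E$-bounded, and Step 2 gives $D\ge c_\varepsilon fL$. This completes the proof.

\section{Conclusion}\label{sec:concl}

We have determined the multi-round QPIR capacity for servers that are all malicious and all collude after the protocol, when two groups of them are separated during the protocol and share bounded entanglement. Asymptotically, the user downloads the file and one more qubit for each ebit, until this exceeds the database. Up to polylogarithmic factors, the same cost holds for a single server with bounded quantum storage.

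Several questions remain. We have not determined the exact one-server capacity. Our user secrecy is statistical, and the number of rounds of Protocol~\ref{prot:cap} grows as the rate approaches the capacity; we do not know whether either feature is necessary. It is also open how the capacity changes if server secrecy is required, or if the two groups may exchange classical messages throughout the protocol.

\appendices

\section{Proof of Lemma~\ref{lem:coh}}\label{app:coh}

Purify the memory of the server to a unit vector $\psi$, and put $x_q=\bra{a(q)}_YT_q\psi$ with $T_q$ as in \eqref{eq:T}. Then $\|x_q\|^2=1-e_q$. For independent uniform $q$ and $q'$,
\begin{equation}\label{eq:var}
p_{\rm flag}=1-\|\Ex_qx_q\|^2=\bar e+\tfrac12\Ex_{q,q'}\|x_q-x_{q'}\|^2 .
\end{equation}

All vectors $T_q\psi$ have norm one, so for each $\Delta\ne0$ the pair $\{q,q'\}$ found in the coherence check is uniform. The state after finding it is
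\[
\Theta=\bigl(\ket q\otimes T_q\psi+\ket{q'}\otimes T_{q'}\psi\bigr)/\sqrt2 .
\]
The server obtains its reply from a POVM $\{\Pi_b\}$ on $\cH'$ that may depend on the pair. The check fails with probability $p_{q,q'}=\bra\Theta J\ket\Theta$, where
\[
J=\sum_b\tfrac12\bigl(I-\sX(q+q')\otimes\sX(b)\bigr)\otimes\Pi_b,\qquad 0\le J\le I .
\]
Let $\ket\pm=(\ket{q,a(q)}\pm\ket{q',a(q')})/\sqrt2$. Projecting the registers $QY$ of $\Theta$ onto the span of $\ket+$ and $\ket-$ gives
\[
\Theta^*=\ket+\otimes\frac{x_q+x_{q'}}2+\ket-\otimes\frac{x_q-x_{q'}}2,
\qquad\|\Theta-\Theta^*\|^2=\frac{e_q+e_{q'}}2 .
\]
The compression of $\frac12(I-\sX(q+q')\otimes\sX(b))$ to this span is $\ket-\bra-$ if $b=a(q)+a(q')$, and $I/2$ otherwise. In both cases it is at least $\frac12\ket-\bra-$. Therefore
\[
\tfrac18\|x_q-x_{q'}\|^2\le\|J^{1/2}\Theta^*\|^2\le2\|J^{1/2}\Theta\|^2+2\|\Theta-\Theta^*\|^2=2p_{q,q'}+e_q+e_{q'} .
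\]
The inequality between the two ends also holds for $q=q'$, with $p_{q,q}=0$. Averaging gives $\Ex\|x_q-x_{q'}\|^2\le16p_{\rm coh}+16\bar e$, and \eqref{eq:var} proves the lemma.

\section{Proof of Lemma~\ref{lem:sec}}\label{app:sec}

By the Chernoff bound, the cap takes effect with probability at most $\exp(-\delta N/3)$. Removing it changes each of the two views by at most this amount. It remains to prove the bound $3\sqrt{Np}$ without the cap. The distribution of the classical variables $(\omega,\lambda)$ does not depend on $k$. By convexity of the distance and concavity of the square root, we may fix their values. The types and the tables are then fixed.

Number the retrieval rounds $1,\dots,N'$, where $N'\le N$, and let $\bq$ be the list of their queries. Purify the state of all servers after the preparation, and purify the tests. The tests do not depend on $\bq$, so we absorb them into the initial vector $\psi$ and into the isometries \eqref{eq:T}. Retrieval round $i$ becomes an isometry $T_{i,q}:\cH_{i-1}\to Y_i\otimes\cH_i$. Whether the user has aborted is recorded in $\cH_{i-1}$. On the aborted subspace we let $T_{i,q}$ just append $\ket{a_i(q)}_{Y_i}$, so that no flag is raised. The view is a marginal of $\Ex_{\bq}\ket{\Psi(\bq)}\bra{\Psi(\bq)}$ on a part of $\cH_{N'}$, where
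\[
\Psi(\bq)=T_{N',q_{N'}}\cdots T_{1,q_1}\psi .
\]

Replace $T_{i,q}$ by $\sX(a_i(q))_{Y_i}T_{i,q}$, and each table by the zero table. This changes neither the view nor the distribution of the flags. Put
\[
K_i=\ket0\bra0_{Y_i}\,\Ex_qT_{i,q},\qquad B_{i,q}=T_{i,q}-K_i .
\]
In the reference experiment, round $i$ applies $|\cQ|^{-1/2}\sum_q\ket q\otimes K_i$ if it raises no flag, and $|\cQ|^{-1/2}\sum_q\ket q\otimes B_{i,q}$ if it does.

For $S\subset[i]$, let $\Psi^i_S(\bq)$ be the vector after $i$ rounds when $B_{j,q_j}$ is applied for $j\in S$ and $K_j$ is applied otherwise. It depends only on the queries with indices in $S$. The vectors
\[
|\cQ|^{-i/2}\sum_{q_1,\dots,q_i}\ket{q_1,\dots,q_i}\otimes\Psi_S^i(\bq),\qquad S\subset[i],
\]
belong to distinct outcomes of the flag measurements, whose registers are not touched afterwards. Hence they are orthogonal, and their squared norms are the probabilities of the flag patterns $S$. Define
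\[
\Phi=\sum_{|S|\le w}\Psi_S^{N'},\qquad
\Xi_i=\sum_{S\subset[i]:\ i\in S,\ |S|=w+1}\Psi_S^i .
\]
For uniform $\bq$, the mean of $\|\Xi_i\|^2$ is the probability $p_i$ that flag number $w+1$ occurs in round $i$. Moreover, $\|\Xi_i\|^2$ is a sum of functions of at most $2w+1=\tau$ queries each. By (Q1), its mean is also $p_i$ for the actual queries, whatever $k$ is.

Grouping the sets with more than $w$ elements by their $(w+1)$-th smallest element gives
\[
\Psi-\Phi=\sum_iT_{N',q_{N'}}\cdots T_{i+1,q_{i+1}}\,\Xi_i .
\]
The maps $T_{j,q}$ are isometries, so $\Ex\|\Psi-\Phi\|^2\le N'\sum_ip_i\le Np$ for every $k$. Since $\|\Psi\|=1$,
\[
\Ex\bigl\|\,\ket\Psi\bra\Psi-\ket\Phi\bra\Phi\,\bigr\|_1\le\Ex\bigl(2\|\Psi-\Phi\|+\|\Psi-\Phi\|^2\bigr)\le2\sqrt{Np}+Np .
\]
Finally, $\ket\Phi\bra\Phi$ is a sum of functions of at most $2w$ queries each, so its mean does not depend on $k$. The two views are therefore at distance at most $2\sqrt{Np}+Np$. This is at most $3\sqrt{Np}$ if $Np\le1$, and the claim is trivial otherwise.

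\section{Proof of Lemma~\ref{lem:dig}}\label{app:dig}

The idea is to run $G_2$ twice. Two different accepted hints would reveal a linear function of $\theta_i$. This vector is masked by $h(\kappa_2)$, and two copies of an $E$-qubit share carry too little information about $h$ to remove the mask.

We keep the conditioning of Step 1 in Section~\ref{sec:prot}, and condition also on $c_i=2$. Let $\sigma$ be the initial state of the $E$-qubit share of $G_2$, and let $\sigma_{h,\mathbf y}$ be its state given $h$ and $\mathbf y$. The groups do not communicate, so
\begin{equation}\label{eq:ns}
\sum_{\mathbf y}\Pr[\mathbf y\mid h]\,\sigma_{h,\mathbf y}=\sigma\qquad\text{for every }h .
\end{equation}

\noindent\textbf{Step 1: Reduction to two runs.}
For $\xi=(h,\mathbf y,\boldsymbol\kappa,\theta_i,\hat q_i)$, let $p_\xi(a)$ be the probability, given $\xi$, that \eqref{eq:mac} holds for $c=2$ and that $\hat a_i=a$. Define $a_i(\hat q_i)$ as a maximizer of $p_\xi$. As $\hat q_i$ varies, this defines a table determined by $(h,\mathbf y,\boldsymbol\kappa,\theta_i)$.

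We must bound the mean of $t_\xi=\sum_{a\ne a_i(\hat q_i)}p_\xi(a)$. For every $a$ we have $\sum_{a'\ne a}p_\xi(a')\ge t_\xi$. Hence
\begin{equation}\label{eq:two}
(\Ex\,t_\xi)^2\le\Ex\,t_\xi^2\le p_{\rm two}:=\Ex_\xi\sum_{a\ne a'}p_\xi(a)p_\xi(a') .
\end{equation}
The number $p_{\rm two}$ is a probability in the following experiment. Draw $\xi$, and run the preparation of $G_2$ on each of two copies of $\sigma_{h,\mathbf y}$. The variables $c_j,\hat q_j,\theta_j$ of the other open rounds are drawn independently for the two runs. The event is that both runs satisfy \eqref{eq:mac} for $c=2$ and give different hints for round $i$.

\noindent\textbf{Step 2: The two runs reveal a linear function of $\theta_i$.}
Mark the second run by primes, and put
\[
b=\hat a_i-\hat a_i',\qquad
\zeta=\Bigl(\zeta_2-\sum_{j\in I_2\setminus\{i\}}\theta_j^\top\hat a_j\Bigr)-\Bigl(\zeta_2'-\sum_{j\in I_2'\setminus\{i\}}\theta_j'^{\top}\hat a_j'\Bigr).
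\]
Subtracting the two instances of \eqref{eq:mac} cancels $y^\top\kappa_2$. The event defining $p_{\rm two}$ therefore implies
\begin{equation}\label{eq:ev}
b\ne0\quad\text{and}\quad\zeta=\theta_i^\top b .
\end{equation}

The messages to $G_2$ depend on $h$ and $\boldsymbol\kappa$ only through $h(\boldsymbol\kappa):=(h(\kappa_c))_{c\in G_2}$. Substitute an arbitrary tuple $v=(v_c)_{c\in G_2}$ for it. Let $\Gamma(v)$ be the POVM element of the event \eqref{eq:ev} on the two copies, averaged over $\theta_i$, $\hat q_i$, and the variables of the other open rounds. Then $0\le\Gamma(v)\le I$, and
\begin{equation}\label{eq:G}
p_{\rm two}\le\Ex_h\Tr\bigl[\Omega_h\,\Ex_{\boldsymbol\kappa}\Gamma(h(\boldsymbol\kappa))\bigr],
\qquad
\Omega_h=\sum_{\mathbf y}\Pr[\mathbf y\mid h]\,\sigma_{h,\mathbf y}\otimes\sigma_{h,\mathbf y}.
\end{equation}

In both runs, $\theta_i$ enters the messages only through $v_2+C_{\hat q_i}^\top\theta_i$. If $v$ is uniform, then for any fixed input state the pair $(b,\zeta)$ is independent of $\theta_i$, and \eqref{eq:ev} has probability at most $1/|\F|$. Thus
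\begin{equation}\label{eq:bar}
\bar\Gamma:=\Ex_v\Gamma(v)\le I/|\F| .
\end{equation}

\noindent\textbf{Step 3: Second moment.}
Let $Z_h=\Ex_{\boldsymbol\kappa}\Gamma(h(\boldsymbol\kappa))-\bar\Gamma$, which is Hermitian. For an independent copy $\boldsymbol\kappa'$ of $\boldsymbol\kappa$,
\[
\Ex_hZ_h^2=\Ex_{\boldsymbol\kappa,\boldsymbol\kappa'}\,\Ex_h\bigl(\Gamma(h(\boldsymbol\kappa))-\bar\Gamma\bigr)\bigl(\Gamma(h(\boldsymbol\kappa'))-\bar\Gamma\bigr).
\]
The two tuples contain at most $2n-2$ vectors in total. If these are linearly independent, the inner mean is zero by (H). Otherwise its operator norm is at most one. Linear dependence has probability at most
\[
\sum_{j=0}^{2n-3}|\F|^{j-d}\le|\F|^{2n-2-d}\le2^{-E}|\F|^{-2}.
\]
Hence $\Ex_hZ_h^2\le2^{-E}|\F|^{-2}I$.

Since $\sigma_{h,\mathbf y}\le I$, equation \eqref{eq:ns} gives $\Omega_h\le\sigma\otimes I$. The right side does not depend on $h$ and has trace $2^E$. By the Cauchy--Schwarz inequality,
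\[
\bigl(\Ex_h\Tr\Omega_hZ_h\bigr)^2\le\Ex_h\Tr\Omega_hZ_h^2\le\Tr\bigl[(\sigma\otimes I)\,\Ex_hZ_h^2\bigr]\le|\F|^{-2}.
\]
Together with \eqref{eq:G} and \eqref{eq:bar}, this gives $p_{\rm two}\le2/|\F|$. The lemma follows from \eqref{eq:two}.

\end{document}
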